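# A SHORT PROOF OF THE WILKS THEOREM FOR THE EMPIRICAL ENVELOPE LIKELIHOOD

Claude

*Autonomous unpublished manuscript*

## Summary

We give a short proof of Zhou's Wilks theorem for the empirical envelope likelihood ratio in the 2-sample location problem, and of the asymptotic normality of the envelope MLE. The key is to write the dual of the discrete hazard likelihood as an integral over the number at risk. It then has exactly the form of Owen's dual for a mean, and no Lagrange multiplier has to be solved for or expanded.

Ties and independent right censoring are allowed. We assume comparable sample sizes, continuously differentiable constraints with integrable envelopes, and a nondegenerate covariance and slope. The maximizer must either be consistent or be sought in a compact interval on which the shift is identified. An example shows that this last requirement cannot be dropped.

AMS Subject Classification: Primary 62G10; secondary 62G05, 62N03.

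Key Words and Phrases: Dual Likelihood, Greenwood's Formula, Censored Data, Ties, Chi-square distribution.

## 1. Introduction

In the 2-sample location model the nonparametric likelihood does not single out an estimator of the shift. Zhou (2001) therefore lets the two distributions vary freely, subject to $k$ constraints that link their hazards through the shift. His Theorem 1 says that the resulting likelihood ratio statistic is asymptotically $\chi^2(1)$. His Theorem 2 gives the limit law of the estimator.

Zhou's proof expands the solution of $k$ nonlinear multiplier equations, first in the data and then in the shift. It also computes two derivatives of the likelihood in the multiplier, and checks that the Hessian matches the inverse covariance of the multiplier. The existence of the multiplier and the $\sqrt N$ rate of the estimator are taken for granted. The hazard likelihood itself is due to Thomas and Grunkemeier (1975). Related Wilks theorems appear in Pan and Zhou (2002) and Bathke, Kim and Zhou (2009). Hu and Zhou carry the theory of Qin and Lawless (1994) over to hazard constraints.

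For the ordinary empirical likelihood there are shorter routes. Owen (1990) and Mykland (1995) regard the multiplier as the argument of a dual likelihood. Hjort, McKeague and Van Keilegom (2009) compare that dual with a quadratic, assuming the constraints to be feasible. Newey and Smith (2004) obtain the rate of the estimator by inserting a trial multiplier. See also Peng and Schick (2018) for uniform local expansions, and Namkoong (2026) for an argument based on the weights. These results do not apply as they stand to the binomial hazard likelihood used by Zhou.

We borrow the quadratic comparison and the trial multiplier. Our contribution is Lemma 1, an exact identity that makes both available here. We have not found this integral form in the literature. With it, the gradient and Hessian are simply the first two moments of one function, and the matching of Hessian and covariance is Greenwood's formula. Feasibility and the $\sqrt N$ rate come out of the same calculation. The only probability needed is a central limit theorem and a law of large numbers for Kaplan–Meier integrals, which we prove in the appendix.

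## 2. The Location Problem

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ be independent samples from $F(t)$ and $F(t-\theta_0)$, where $F$ is arbitrary, and let $N=n+m$. Translating the second sample, we take $\theta_0=0$. In sample $l$ the observations are right censored by i.i.d. copies of a variable $C_l\le\infty$, all independent of the lifetimes and of the other sample. A death is observed if it occurs no later than the censoring time.

Let $c$ run over the distinct observed death times of the first sample and then over those of the second. Write $d_c$ for the number of deaths and $R_c$ for the number at risk, within the sample concerned. Given $g:\mathbb R\to\mathbb R^k$, put $G_c(\theta)=g(x)$ for a death time $x$ of the first sample, and $G_c(\theta)=-g(y-\theta)$ for a death time $y$ of the second. Zhou's log likelihood and constraints for the hazards $v_c$ are

$$\ell(v)=\sum_c\{d_c\log v_c+(R_c-d_c)\log(1-v_c)\},\qquad \sum_c G_c(\theta)\log(1-v_c)=0. \tag{1}$$

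At the largest observation of a sample we may have $R_c=d_c$. We then count one of those deaths as censored, so that always $R_c>d_c$. If $G_c(\theta)=0$, this does not affect the likelihood ratio at $\theta$. If $G_c(\theta)\ne0$, some convention is needed, because the sums in Zhou's expansion are infinite.

Let $W(\theta)\in[0,\infty]$ be twice the difference between the free and the constrained supremum of $\ell$. The envelope MLE $\hat\theta$ minimizes $W$ over a set $\Theta\subseteq\mathbb R$; attaining the infimum within $o_p(1)$ is enough. The test statistic is

$$T_2=W(0)-W(\hat\theta).$$

### 2.1 Reformulation in terms of the number at risk

Attach to each $c$ the interval $I_c=(R_c-d_c,R_c]$. On the disjoint union of these intervals, with Lebesgue measure, define

$$\xi_\theta(u)=\sqrt N\,G_c(\theta)/u,\qquad u\in I_c,$$

and let $\|\xi_\theta\|=\sup_u|\xi_\theta(u)|$. The first two moments of $\xi_\theta$ are

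$$S(\theta):=\int\xi_\theta=\sqrt N\sum_cG_c\log\frac{R_c}{R_c-d_c},\qquad \int\xi_\theta\xi_\theta^T=N\sum_c\frac{G_cG_c^T\,d_c}{R_c(R_c-d_c)}.$$

The first is a difference of two integrals against $-\log$ of the Kaplan–Meier survival curves. The second is its Greenwood variance estimate. We write $Z=S(0)$.

## 3. Generality of the Conditions

Zhou leaves most of his regularity conditions implicit, so we state ours. Let $A=-\log(1-F)$, and for $s>0$ put

$$q(s)=\inf\{t:A(t)\ge s\},\qquad \pi_l(s)=\rho_l\,e^{-s}P\{C_l\ge q(s)\}.$$

Here $\rho_1,\rho_2$ are the limiting sample fractions. Fix a compact interval $J\subseteq\Theta$ with $0$ in its interior. For $\theta\in J$ define

$$f_\theta(s)=g(q(s)-\theta),\qquad \dot f_\theta(s)=\int_0^1g'(q(s)-\alpha\theta)\,d\alpha,$$

so that $f_0-f_\theta=\theta\dot f_\theta$. Let $\bar g(s)$ and $\bar g_1(s)$ be the suprema over $\theta\in J$ of $|g(q(s)-\theta)|$ and $|g'(q(s)-\theta)|$.

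**(C1)** $n/N\to\rho_1\in(0,1)$, $\rho_2=1-\rho_1$, $g$ is continuously differentiable, and, with $0/0=0$,

$$\int_0^\infty\left(\bar g^2/\pi_1+\bar g^2/\pi_2+\bar g_1\right)ds<\infty .$$

By dominated convergence, the functions

$$V(\theta)=\int_0^\infty\left(\frac{f_0f_0^T}{\pi_1}+\frac{f_\theta f_\theta^T}{\pi_2}\right)ds,\qquad b(\theta)=\int_0^\infty\dot f_\theta\,ds$$

are then continuous on $J$. Write $V=V(0)$ and $b=b(0)=\int g'\,dA$.

**(C2)** $V$ is positive definite, and $b(\theta)\neq0$ for all $\theta\in J$.

**(C3)** $P(\hat\theta\in J)\to1$.

The integral in (C1) is finite, for small $J$, under the usual conditions for the Nelson–Aalen estimator. These are that $g$ and $g'$ are bounded, $g$ vanishes to the right of some $\tau$, and subjects of both samples have positive probability of being at risk at some time after $\tau$. In that case, with probability tending to one, the convention of Section 2 leaves $W$ unchanged on $J$. We only evaluate $W$ on $J$, so the theorems then hold without the convention as well. In general (C1) does not require $g$ to vanish in the tail.

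In Zhou's notation $D^*=V$ and $a=-V^{-1}b$. His proof inverts $D^*$ and divides by $a^TD^*a=b^TV^{-1}b$, so it needs $V$ nonsingular and $b\ne0$. These give (C2) once $J$ is small enough. For a larger $J$, (C2) says that the population constraint $\int(f_0-f_\theta)\,ds=0$ has no root in $J$ other than $0$.

Condition (C3) is empty if $\Theta=J$. If $\Theta=\mathbb R$, it holds whenever $\hat\theta$ is consistent, which is weaker than the rate $\hat\theta=O_p(N^{-1/2})$ used in Zhou's proof. Section 5 shows that the theorem is false with $\Theta=\mathbb R$ and no such condition.

## 4. Large Sample Results

For $\lambda\in\mathbb R^k$ with $|\lambda|\,\|\xi_\theta\|<1$, let

$$K_\theta(\lambda)=2\int\log(1+\lambda^T\xi_\theta).$$

**Lemma 1** *For every such $\lambda$ we have $W(\theta)\ge K_\theta(\lambda)$, with equality if $\nabla K_\theta(\lambda)=0$.*

PROOF: For real $r>d>0$, the function $d\log v+(r-d)\log(1-v)$ is largest at $v=d/r$, where it equals

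$$d\log d-d-\int_{r-d}^r\log u\,du. \tag{2}$$

Put $\eta_c=\sqrt N\lambda^TG_c(\theta)$, so that $|\eta_c|<R_c-d_c$. Under the constraint, $\ell(v)$ is unchanged by adding $\sum_c\eta_c\log(1-v_c)$, that is, by replacing each $R_c$ with $R_c+\eta_c$. By (2), this replacement lowers the free maximum by

$$\sum_c\int_{I_c}\log(1+\eta_c/u)\,du=K_\theta(\lambda)/2.$$

This gives the inequality. Equality holds if the new free maximizer $v_c=d_c/(R_c+\eta_c)$ satisfies the constraint. That is the case when the gradient vanishes, since

$$\nabla K_\theta(\lambda)=2\sqrt N\sum_cG_c\int_{I_c}\frac{du}{u+\eta_c}=-2\sqrt N\sum_cG_c\log(1-v_c).\qquad\diamondsuit$$

**Lemma 2** *Under (C1), $Z\xrightarrow{\mathcal D}N(0,V)$ and, uniformly in $\theta\in J$,*

$$\|\xi_\theta\|=o_p(1),\qquad \int\xi_\theta\xi_\theta^T=V(\theta)+o_p(1),\qquad S(\theta)=Z+\sqrt N\theta\,\{b(\theta)+o_p(1)\}. \tag{3}$$

PROOF: See the appendix. $\diamondsuit$

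**Theorem 1** *Under the null hypothesis and (C1)–(C3),*

$$T_2=\frac{(b^TV^{-1}Z)^2}{b^TV^{-1}b}+o_p(1)\xrightarrow{\mathcal D}\chi^2(1).$$

PROOF: Replacing $g$ by $V^{-1/2}g$ does not change $W$, so assume $V=I$. We have $|2\log(1+x)-2x+x^2|\le2|x|^3$ for $|x|\le1/2$, and $\int|\xi_\theta|^3\le\|\xi_\theta\|\int|\xi_\theta|^2=o_p(1)$. Hence, uniformly for $\theta\in J$ and $\lambda$ in bounded sets,

$$K_\theta(\lambda)=2\lambda^TS(\theta)-\lambda^TV(\theta)\lambda+o_p(1). \tag{4}$$

We combine (4) with each half of Lemma 1.

*The equality gives the local form of $W$.* Let $\theta=\delta/\sqrt N$ for any random $\delta=O_p(1)$. By (3), $S=S(\theta)=Z+\delta b+o_p(1)$. On the ball $|\lambda-S|\le1$, (4) becomes

$$K_\theta(\lambda)=|S|^2-|\lambda-S|^2+o_p(1).$$

With probability tending to one, the maximum over this ball is therefore interior, and so is a stationary point. Thus

$$W(\delta/\sqrt N)=|Z+\delta b|^2+o_p(1). \tag{5}$$

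*The inequality gives the rate.* Take for $\lambda$ a unit vector in the direction of $S(\hat\theta)$. By (C3), (4) and (5),

$$2|S(\hat\theta)|\le W(\hat\theta)+O_p(1)\le W(0)+O_p(1)=O_p(1).$$

Since $|b(\theta)|$ is bounded away from zero on $J$, (3) gives $\hat\delta:=\sqrt N\hat\theta=O_p(1)$.

Finally, with $\delta^*=-b^TZ/|b|^2$,

$$|Z+\delta b|^2=|Z+\delta^*b|^2+|b|^2(\delta-\delta^*)^2 .$$

Applying (5) to both sides of $W(\hat\delta/\sqrt N)\le W(\delta^*/\sqrt N)+o_p(1)$ gives

$$\hat\delta=\delta^*+o_p(1). \tag{6}$$

So $T_2=|b|^2\delta^{*2}+o_p(1)=(b^TZ/|b|)^2+o_p(1)$, and $b^TZ/|b|$ is asymptotically standard normal. $\diamondsuit$

**Theorem 2** *Under (C1)–(C3), $\sqrt N(\hat\theta-\theta_0)\xrightarrow{\mathcal D}N(0,\sigma^2)$, where $\sigma^{-2}=b^TV^{-1}b=a^TD^*a$.*

PROOF: In the original coordinates, (6) reads $\sqrt N\hat\theta=-b^TV^{-1}Z/(b^TV^{-1}b)+o_p(1)$. $\diamondsuit$

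The following two remarks treat the other constraints that Zhou mentions. They use the notation of the appendix.

**Remark 1 (predictable weights):** Let $g_N$ be random and continuously differentiable, with $g_N(t)$ determined by the data before time $t$. Suppose $g_N\to g$ and $g_N'\to g'$ uniformly on compact sets in probability. Suppose also that the envelopes of $g_N$ and $g_N'$ are bounded by fixed functions satisfying (C1). Then both theorems hold for $g_N$.

Indeed, $g_N\circ q$ is left continuous and adapted to the joint filtration of the two samples. The appendix applies with Rebolledo's theorem used once, for the difference of the two orthogonal martingales. Predictability of the weights is needed only at $\theta=0$.

**Remark 2 (indicator constraints):** Let $g_r(t)=I[t\le t_r]$ with $t_1<\dots<t_k$. Suppose $F$ has a positive derivative at each $t_r$, and subjects of both samples have positive probability of being at risk at some time after $t_k$. If $n/N\to\rho_1\in(0,1)$ and (C3) holds for a small enough $J$, both theorems hold with $b_r=-A'(t_r)$.

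Here $f_\theta$ has coordinates $I[s\le A(t_r+\theta)]$, supported where $\pi_1$ and $\pi_2$ are bounded below. Step 2 of the appendix, with the Glivenko–Cantelli theorem in place of equicontinuity, gives the limit of $Z$ and the first two parts of (3).

For the third part, define $b(\theta)$ by $\theta b(\theta)=\int(f_0-f_\theta)\,ds$ and apply (7) to $f_0-f_\theta$. Up to a uniform $o_p(1)$, the error $S(\theta)-Z-\sqrt N\theta b(\theta)$ consists of increments of $\sqrt N\int\kappa_1(R)\,dM$ between $A(t_r)$ and $A(t_r+\theta)$. By Rebolledo's theorem this process converges weakly to a continuous one. The error is thus $O_p(1)$ uniformly on $J$, and $o_p(1)$ when $\theta\to0$ in probability. Also $V(\theta)$ and $1/|b(\theta)|$ are bounded on $J$, and $V(\theta)$ and $b(\theta)$ are continuous at $0$. The proof of Theorem 1 uses nothing more.

## 5. An Example

We show that (C3) cannot be omitted. Let $F$ be uniform on $\{0,1,2\}$, with no censoring, $k=2$ and $J=[-1/4,1/4]$. Choose a smooth $g$ of compact support such that, for $|t|\le1/4$,

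$$g(t)=(e^{-t},0)^T,\qquad g(1+t)=(0,1)^T,\qquad g(2+t)=0,$$

$$g(-10+t)=(1,0)^T,\qquad g(-9+t)=(0,e^{-t})^T,\qquad g(-8+t)=0.$$

The function $\tilde g=g(\cdot-10)$ agrees with $g$ on the support of $F$. Consequently $W_g(10+\theta)=W_{\tilde g}(\theta)$ and $W_g(0)=W_{\tilde g}(0)$.

Both $g$ and $\tilde g$ satisfy (C1) and (C2), with the same $Z$ and the same diagonal $V$. The vector $b$ lies along the first axis for $g$ and along the second for $\tilde g$. Apply Theorem 1 to each with $\Theta=J$. For the statistic based on $g$ and $\Theta=\mathbb R$, this gives

$$T_2\ge\max\left(Z_1^2/V_{11},\,Z_2^2/V_{22}\right)+o_p(1).$$

The right side converges to the larger of two independent $\chi^2(1)$ variables. So $T_2$ is not asymptotically $\chi^2(1)$.

## Appendix

PROOF OF LEMMA 2. The two samples are independent, so we treat one at a time and write $\pi$ for its $\pi_l$.

*Step 1. Removing ties.* We use the standard quantile representation. Write the lifetimes as $q(E_i)$, with $E_i$ i.i.d. standard exponential, and let $C_{(i)}$ be the censoring time of subject $i$. Then $q(E_i)\le C_{(i)}$ if and only if $E_i\le A(C_{(i)})$.

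Let $\nu$ be the counting measure of the uncensored $E_i$, and let $R(s)=\#\{i:E_i\wedge A(C_{(i)})\ge s\}$. Take the filtration in which the censoring times are known at the start and each $E_i$ is revealed when it occurs. Then $dM=d\nu-R\,ds$ defines a martingale with $d\langle M\rangle=R\,ds$.

At the $d_c$ deaths tied at $c$, the values of $R(E_i)$ are $R_c,R_c-1,\dots,R_c-d_c+1$. So $I_c$ splits into unit intervals $(R-1,R]$, one for each death. The convention of Section 2 deletes a death with $R=1$. Put

$$\kappa_j(r)=\int_{r-1}^ru^{-j}\,du\quad(r\ge2),\qquad \kappa_j(0)=\kappa_j(1)=0 .$$

The second sample contributes $-\sqrt N\int f_\theta\kappa_1(R)\,d\nu$ to $S(\theta)$. The first contributes the same expression with $\theta=0$ and the opposite sign. Moreover,

$$\sqrt N\int f_0\kappa_1(R)\,d\nu=\sqrt N\int f_0\,ds+U_1+U_2, \tag{7}$$

where $U_1$ and $U_2$ are defined below. The first term on the right is finite by (C1) and Cauchy–Schwarz, since $\pi\le e^{-s}$. It is the same for both samples, so it cancels in $Z$.

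It therefore suffices to prove the following limits, the last four in probability and uniformly in $\theta\in J$:

$$\begin{aligned}
U_1&=\sqrt N\int f_0\kappa_1(R)\,dM&&\xrightarrow{\mathcal D}\ N\Big(0,\int f_0f_0^T/\pi\,ds\Big),\\
U_2&=\sqrt N\int f_0\{R\kappa_1(R)-1\}\,ds&&\to\ 0,\\
U_3&=\int\dot f_\theta\,\kappa_1(R)\,d\nu&&\to\ \int\dot f_\theta\,ds,\\
U_4&=N\int f_\theta f_\theta^T\kappa_2(R)\,d\nu&&\to\ \int f_\theta f_\theta^T/\pi\,ds,\\
U_5&=\max_{\text{deaths}}N|f_\theta|^2\kappa_2(R)&&\to\ 0 .
\end{aligned}$$

Indeed, $S(\theta)-Z=\sqrt N\theta\,U_3$ for the second sample, and $U_4$ is a sample's contribution to $\int\xi_\theta\xi_\theta^T$. On the intervals of that sample, $|\xi_\theta|^2\le2U_5$.

*Step 2. A bounded range.* First restrict $s$, on both sides of each limit, to the bounded interval $B=\{s:|q(s)|\le L,\ \pi(s)\ge1/L\}$. By the Glivenko–Cantelli theorem, $R/N\to\pi$ uniformly. Hence, uniformly on $B$,

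$$N^j\kappa_j(R)\to\pi^{-j},\qquad R\kappa_1(R)-1=O_p(1/N).$$

On $B$, the functions $f_\theta$ and $\dot f_\theta$ are bounded and equicontinuous in $\theta$. The law of large numbers gives $N^{-1}\int\phi\,d\nu\to\int\phi\,\pi\,ds$ for bounded $\phi$. The limits of $U_2,\dots,U_5$ follow.

For $U_1$ we use Rebolledo's martingale central limit theorem (Andersen et al. 1993, Theorem II.5.1). Let $H_N$ be predictable and square integrable on a bounded interval. If $\sup|H_N|\to0$ and $\int H_NH_N^TR\,ds\to\Gamma$ in probability, with $\Gamma$ nonrandom, then $\int H_N\,dM\xrightarrow{\mathcal D}N(0,\Gamma)$. These conditions hold for $H_N=\sqrt Nf_0\kappa_1(R)I_B$, with $\Gamma=\int_Bf_0f_0^T/\pi\,ds$.

*Step 3. The remaining range.* The variable $R(s)$ is binomial, and its mean $\mu(s)$ lies between constant multiples of $N\pi(s)$. Thus $E(R+1)^{-1}\le\min(1,1/\mu)$. For every integer $r\ge0$,

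$$|r\kappa_1(r)-1|\le\frac3{r+1},\qquad r\kappa_1(r)^2\le r\kappa_2(r)\le\frac3{r+1}.$$

Now restrict the $U_i$ to $B^c$, and use that $R\,ds$ is the compensator of $\nu$. With $\lesssim$ denoting inequality up to a constant free of $N$ and $L$,

$$E|U_1|^2+E\sup_\theta|U_4|+E\sup_\theta U_5\lesssim\int_{B^c}\frac{\bar g^2}{\pi}\,ds,\qquad E\sup_\theta|U_3|\lesssim\int_{B^c}\bar g_1\,ds .$$

By Cauchy–Schwarz,

$$(E|U_2|)^2\lesssim N\Big(\int_{B^c}\bar g\min(1,1/\mu)\,ds\Big)^2\lesssim\int_{B^c}\frac{\bar g^2}{\pi}\,ds\int_0^\infty\min(\mu,1/\mu)\,ds .$$

The last integral is at most $2$. Indeed, $e^s\mu(s)$ is nonincreasing, so $\min(\mu,1/\mu)\le e^{-|s-s_0|}$, where $s_0=\inf\{s>0:\mu(s)\le1\}$.

As $L\to\infty$, $B$ increases to $\{\pi>0\}$. On $\{\pi=0\}$, (C1) forces $\bar g=0$ almost everywhere, and hence also $\bar g_1=0$. So all these bounds tend to zero, uniformly in $N$, as do the parts of the limits that come from $B^c$. Letting $N\to\infty$ and then $L\to\infty$ completes the proof. $\diamondsuit$

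## References

Andersen, P.K., Borgan, Ø., Gill, R.D. and Keiding, N. (1993). *Statistical Models Based on Counting Processes.* Springer, New York.

Bathke, A., Kim, M.-O. and Zhou, M. (2009). Combined multiple testing by censored empirical likelihood. *J. Statist. Plann. Inference* **139**, 814–827.

Hjort, N.L., McKeague, I.W. and Van Keilegom, I. (2009). Extending the scope of empirical likelihood. *Ann. Statist.* **37**, 1079–1111.

Hu, Y. and Zhou, M. (undated). Censored empirical likelihood with over-determined hazard-type constraints. Manuscript, Univ. of Kentucky.

Mykland, P.A. (1995). Dual likelihood. *Ann. Statist.* **23**, 396–421.

Namkoong, H. (2026). Empirical likelihood for directionally differentiable functionals. arXiv:2603.27743.

Newey, W.K. and Smith, R.J. (2004). Higher order properties of GMM and generalized empirical likelihood estimators. *Econometrica* **72**, 219–255.

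Owen, A. (1990). Empirical likelihood ratio confidence regions. *Ann. Statist.* **18**, 90–120.

Pan, X.R. and Zhou, M. (2002). Empirical likelihood ratio in terms of cumulative hazard function for censored data. *J. Multivariate Anal.* **80**, 166–188.

Peng, H. and Schick, A. (2018). Maximum empirical likelihood estimation and related topics. *Electron. J. Statist.* **12**, 2962–2994.

Qin, J. and Lawless, J. (1994). Empirical likelihood and general estimating equations. *Ann. Statist.* **22**, 300–325.

Thomas, D.R. and Grunkemeier, G.L. (1975). Confidence interval estimation of survival probabilities for censored data. *J. Amer. Statist. Assoc.* **70**, 865–871.

Zhou, M. (2001). Empirical envelope MLE and LR tests. Tech. Report, Dept. of Statistics, Univ. of Kentucky.
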